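# Disentanglement via Mechanism Sparsity Alone: Linear Gaussian Dynamics, Tournament Modules and a Sharp Density Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanism sparsity identifies latent factors from nonlinear mixtures when the mechanisms also vary sufficiently. This requirement excludes linear dynamics with Gaussian noise, where every rotation of the latent space fits the data equally well. We show that sparsity succeeds there too. For a latent graph with self-loops and no 2-cycles, minimizing the number of interactions completely disentangles generic linear Gaussian dynamics if and only if the graph has no *tournament module*, a set of pairwise adjacent factors that no other factor distinguishes. The learner may use any diffeomorphic decoder, any conditionally independent nonparametric transition model and any graph. For $d\ge3$ factors, the largest number of interactions compatible with identifiability is exactly $\binom d2-1$. For random graphs with 2-cycles allowed, identifiability has a sharp threshold at edge density $1/2$. The guarantees extend to nonlinear dynamics with additive Gaussian noise, for which one generic Jacobian suffices.

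**Keywords:** causal representation learning, mechanism sparsity, linear dynamical systems, orthogonal similarity, global rigidity

## 1. Introduction

Causal representation learning seeks to recover meaningful variables, and the graph relating them, from an unknown nonlinear mixture. Lachapelle et al. (2022, 2026) proposed to select, among all models that fit the data, one whose latent mechanisms have the sparsest graph. Their guarantees combine sparsity with *sufficient influence*. For dynamics $z^t=\mu(z^{t-1})+\epsilon^t$ with Gaussian noise, this assumption asks that the Jacobians of $\mu$ span every matrix supported on the graph. Each edge must therefore vary independently of the others.

How much of the work is done by sparsity, and how much by this variability? Linear Gaussian dynamics isolate the question, because their Jacobian is constant and their noise has no preferred axes. Lachapelle et al. (2026) use such a model as their example of non-identifiability (Example 2). They suggest that linear transitions are too simple for disentanglement (Example 14), and report that sparsity does not improve disentanglement on a linear system with a triangular graph (Table 3).

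We show that the failure in that experiment has a precise graphical cause. When this cause is absent, sparsity identifies linear dynamics, even if nearly half of all possible edges are present.

**Summary of contributions.**

1. We give a necessary and sufficient graphical criterion for disentangling generic linear Gaussian dynamics. It covers all graphs with self-loops and no 2-cycles, including graphs with longer feedback loops (Theorem 1).
2. We determine how sparse the dynamics must be, both in the extremal case (Corollary 1) and for random graphs with 2-cycles (Theorem 2).
3. On all graphs that we prove identifiable, we replace sufficient influence for additive Gaussian mechanisms by a condition on a single Jacobian. The learned model remains nonparametric (Proposition 1 and Corollary 2).

**Overview.** Section 2 reduces disentanglement to a problem about rotations. Section 3 states the results with examples, and Sections 4 and 5 prove them. Section 6 discusses related work.

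**Notation.** A *graph* is a matrix $G\in\{0,1\}^{d\times d}$ with ones on the diagonal, where $G_{ij}=1$ means $j\to i$. Its number of ones is $|G|$, and its off-diagonal ones are its *interactions*. Two distinct nodes are *adjacent*, or *neighbors*, if an interaction joins them. A graph is *oriented* if it has no 2-cycles, and a *tournament* if moreover all pairs are adjacent. The subgraph induced on $S$ is $G[S]$.

We write $\mathbb R_G$ and $\mathbb C_G$ for the matrices supported in $G$, and $\mathbb R^S$ for the vectors supported in $S$. A *rotation* is any $Q\in O(d)$. It *carries $M$ into* $\mathbb R_G$ if $Q^\top MQ\in\mathbb R_G$. We set $[W,X]=WX-XW$ and $n=\binom d2$. *Generic* means outside a proper algebraic subset.

## 2. Problem Setting & Reduction to Rotations

### 2.1 The Latent Causal Model

A model is a triple $\theta=(f,p,G)$ of the following kind.

**Assumption 1 (Model class).** At two or more consecutive times we observe $f(z^t)$, plus independent isotropic Gaussian noise of known variance, possibly zero. The decoder $f:\mathbb R^d\to\mathbb R^{d_x}$ is a diffeomorphism onto a closed image. The latent process is Markov, with positive continuous initial and transition densities, and
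$$p(z^t\mid z^{t-1})=\prod_{i=1}^d p_i\big(z_i^t\mid (z_j^{t-1})_{j:G_{ij}=1}\big).$$

This is the temporal model of Lachapelle et al. (2026), with two conventions. The initial density need not factorize, so stationary processes are included. Also, true and learned graphs contain all self-loops, so the sparsity constraint counts only interactions.

Only the ground truth is subject to the next assumption.

**Assumption 2 (Additive Gaussian noise).** We have $z^t=\mu(z^{t-1})+\epsilon^t$, where $\mu$ is $C^1$ and the $\epsilon^t\sim\mathcal N(0,I)$ are independent.

Unknown unequal noise variances are covered by rescaling the factors, which preserves the graph.

**Definition 1 (Disentanglement by sparsity).** *Sparsity disentangles* $\theta$ if the following holds for every model $\hat\theta$ with the same law of observations and with $|\hat G|\le|G|$. The map $v=f^{-1}\circ\hat f$ is a permutation composed with an element-wise diffeomorphism, and $\hat G$ is the corresponding relabeling of $G$.

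### 2.2 Every Competing Model is a Rotation

**Definition 2 (Identifiable graph).** A matrix $W$ with support $G$ is *uniquely sparsest* if every rotation carrying $W$ into some $\mathbb R_H$ with $|H|\le|G|$ is a signed permutation. The graph $G$ is *identifiable* if a generic $W\in\mathbb R_G$ is uniquely sparsest.

**Proposition 1 (Reduction).** *Let $\theta$ satisfy Assumptions 1 and 2.*

1. *If the span of the Jacobians $D\mu(z)$ contains an invertible, uniquely sparsest matrix with support $G$, then sparsity disentangles $\theta$.*
2. *If $\mu(z)=Wz$, where $W$ has support $G$ and is not uniquely sparsest, then sparsity does not disentangle $\theta$.*

*Proof.* By Proposition 2 of Lachapelle et al. (2026), equality of the observed laws implies that $v$ is a well-defined diffeomorphism of $\mathbb R^d$ and that
$$\hat p(y'\mid y)=p(v(y')\mid v(y))\,|\det Dv(y')|.$$
Fix $y_0$. Up to a term independent of $y'$,
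$$\log\hat p(y'\mid y)-\log\hat p(y'\mid y_0)=\langle\mu(v(y))-\mu(v(y_0)),\,v(y')\rangle .$$
The left side is a sum of functions of single coordinates of $y'$. The differences of values of $\mu$ span $\mathbb R^d$, since otherwise all Jacobians would share a left null vector. Hence $v(y')=\sum_k\gamma_k(y'_k)$ for some $C^1$ curves $\gamma_k$.

Let $Y\sim\hat p(\cdot\mid y_0)$. The vectors $\gamma_k(Y_k)$ are independent, and their sum is Gaussian with covariance $I$. Cramér's (1936) theorem states that independent summands of a Gaussian variable are Gaussian. Applying it to every linear functional shows that each $\gamma_k(Y_k)$ is a Gaussian vector.

This vector is concentrated on a $C^1$ curve, so its covariance has rank at most one. Write the covariance as $q_kq_k^\top$. Since $\sum_kq_kq_k^\top=I$, the matrix $Q=[q_1\cdots q_d]$ is a rotation. By continuity and full support, $\gamma_k$ lies on a line parallel to $q_k$. Thus $v=Q\circ h$ with $h$ element-wise.

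In the coordinates $w=h(y)$, the learned transition still follows $\hat G$ and has mean $Q^\top\mu(Qw)$. So $Q$ carries the span of the Jacobians into $\mathbb R_{\hat G}$, which proves the first claim. For the second, take $\hat f=f\circ Q$ and $\hat z^t=Q^\top z^t$, with $Q$ a rotation that violates Definition 2. ∎

## 3. Disentanglement without Sufficient Influence

### 3.1 Dense Blocks are not Identifiable

**Lemma 1 (A second sparse form).** *Let $M$ be a real $m\times m$ matrix with distinct eigenvalues and at least $\binom m2$ nonzero off-diagonal entries. Suppose that $m\ge3$, or that $m=2$ and the eigenvalues are real. Then some rotation other than a signed permutation leaves $M$ with at most $\binom m2$ such entries.*

*Proof.* The space $\mathbb R^m$ is the direct sum of at least two minimal invariant subspaces, each of dimension one or two. They cannot all be coordinate subspaces, because $M$ has too many nonzero entries. Take a real Schur basis that starts with one that is not.

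The Schur form has at most $\binom m2$ nonzero off-diagonal entries, plus one for each $2\times2$ diagonal block. Rotations within the blocks remove this excess. For the first two blocks, take the singular value decomposition of the submatrix coupling them. For each later $2\times2$ block, rotate so that one of the two entries above it in the first row vanishes. ∎

### 3.2 Graphical Criterion for Complete Disentanglement

**Definition 3 (Tournament module).** A set $S$ of at least two nodes is a *tournament module* if $G[S]$ is a tournament and all nodes of $S$ have the same parents and the same children outside $S$.

**Theorem 1 (Exact criterion).** *An oriented graph is identifiable if and only if it has no tournament module. If it has one, a generic $W\in\mathbb R_G$ is not uniquely sparsest.*

**Scope.** The competing graph may contain 2-cycles. The true graph ranges over the class singled out in Proposition 8 of Lachapelle et al. (2026), all of whose members are disentangled under sufficient influence. Theorem 1 says exactly which of them can do without that assumption.

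**Checking the criterion.** Start from the endpoints of an interaction, and repeatedly add any node that is a parent, or a child, of some but not all current members. A tournament module exists exactly when one of these closures is a tournament. This test takes polynomial time.

**Example 1 (Chains, rings and grids).** If no three nodes are pairwise adjacent, a tournament module must be an isolated edge. Every orientation of a connected triangle-free graph on at least three nodes is therefore identifiable.

**Example 2 (Acyclic interactions).** An acyclic tournament is totally ordered, and any two consecutive nodes of an acyclic tournament module form one themselves. So a graph with acyclic interactions is identifiable if and only if no edge joins two nodes with the same other parents and children. The full triangular graph in the linear temporal experiment of Lachapelle et al. (2026) fails this test.

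**Corollary 1 (Densest identifiable graphs).** *For $d\ge3$, the largest number of interactions in an identifiable graph, oriented or not, is $\binom d2-1$.*

*Proof.* Lemma 1 gives the upper bound. For the lower bound, take the edges $i\to i+1$ and $j\to i$ for $j\ge i+2$, omitting $d\to1$. Suppose a tournament module has least element $a$ and greatest element $b$. If $a>1$, then $a-1$ is a parent of $a$ but not of $b$. If $b<d$, then $b+1$ is a child of $b$ but not of $a$. So the module contains $1$ and $d$, which are not adjacent. ∎

### 3.3 A Sharp Threshold for General Graphs

**Theorem 2 (Threshold at density one half).** *Fix $\rho\in(0,1)$, and include each of the $d(d-1)$ interactions independently with probability $\rho$. As $d\to\infty$, the probability that $G$ is identifiable tends to $1$ if $\rho<1/2$ and to $0$ if $\rho>1/2$.*

This is the random graph model in the temporal experiments of Lachapelle et al. (2026, Table 4). Proposition 1 turns both theorems into guarantees for representation learning.

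**Corollary 2 (One generic Jacobian suffices).** *Let $G$ be identifiable, and let $g$ be any $C^1$ map with Jacobians in $\mathbb R_G$, for instance $g=0$. For generic $W\in\mathbb R_G$, sparsity disentangles every model satisfying Assumptions 1 and 2 with $\mu(z)=Wz+g(z)$.*

*Proof.* The matrix $D\mu(0)=W+Dg(0)$ is generic in $\mathbb R_G$. ∎

### 3.4 A First Insight: Varying the Weights instead of the State

Sufficient influence supplies many matrices that one rotation must keep sparse. We have only one matrix. However, if an open set of weights admits competing rotations, we can differentiate with respect to the weights.

Call $W\in\mathbb R_G$ *rigid* for $G$ if the only skew-symmetric $X$ with $[W,X]\in\mathbb R_G$ is $X=0$. If one matrix is rigid, then a generic one is.

**Lemma 2 (Competing rotations come in families).** *Suppose $G$ has a rigid matrix and is not identifiable. Then there are a graph $H$ with $|H|=|G|$, a nonempty open set $\Omega\subseteq\mathbb R_G$ and an analytic map $Q:\Omega\to O(d)$ avoiding signed permutations, with the following properties. The map $W\mapsto\hat W=Q^\top WQ$ is a local diffeomorphism into $\mathbb R_H$, each $\hat W$ is rigid for $H$, and*
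$$Q\,\mathbb R_H\,Q^\top=\{E+[W,X_E]:E\in\mathbb R_G\},\qquad X_E:=(\partial_EQ)Q^\top. \tag{1}$$

*Proof.* For some $H$ with $|H|\le|G|$, consider the matrices that are carried into $\mathbb R_H$ by a rotation other than a signed permutation. This set is semialgebraic and, for a suitable $H$, Zariski dense, so it has interior. Choose $Q$ semialgebraically on it. On a smaller open set $\Omega$ of rigid matrices, $Q$ is analytic (Bochnak et al., 1998).

The differential of $W\mapsto\hat W$ is $E\mapsto Q^\top(E+[W,X_E])Q$. It is injective by rigidity, and hence bijective because $|H|\le|G|$. This gives (1). Finally, suppose $[\hat W,Y]\in\mathbb R_H$ with $Y$ skew. Then $[W,QYQ^\top]=E+[W,X_E]$ for some $E$. Rigidity gives $QYQ^\top=X_E$ and $E=0$, so $Y=0$. ∎

## 4. Proof of Theorem 1

For necessity, let $S$ be a tournament module. Rotating the coordinates in $S$ creates no edge between $S$ and its complement. Lemma 1, applied to the block of $W$ on $S$, then shows that a generic $W$ is not uniquely sparsest.

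For the rest of this section, **$G$ is oriented and has no tournament module**. We first prove uniqueness for weak interactions. A parity argument then identifies the graph, and analytic continuation extends uniqueness to interactions of any strength.

### 4.1 Weak Interactions

Let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ have distinct entries, and extend $G$ to a tournament $T$. Since
$$[D,X]_{ij}=(\lambda_i-\lambda_j)X_{ij},$$
the $n$ entries of $[D,X]$ outside $T$ determine the skew matrix $X$. In particular, $D$ is rigid. By the implicit function theorem, every $M$ near $D$ is carried into $\mathbb R_T$ by a unique rotation $Q_T(M)$ near $I$, which is analytic in $M$.

For any graph $H$, write $H\rightsquigarrow G$ if every $M\in\mathbb R_H$ near $D$ is carried into $\mathbb R_G$ by a rotation near $I$. That rotation must be $Q_T(M)$. The relation does not depend on $D$. Indeed, the Taylor coefficients of $Q_T(M)^\top MQ_T(M)$ in the off-diagonal entries of $M$ are rational functions of its diagonal entries, since solving order by order only divides by their differences.

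We use three facts, which also hold for relabelings of $G$.

- **(F1)** If $H\not\rightsquigarrow G$, only a null set of $M\in\mathbb R_H$ near $D$ is carried into $\mathbb R_G$ by a rotation near $I$. This follows from analyticity.
- **(F2)** For $M$ near $D$, every rotation carrying $M$ into $\mathbb R_G$ is near a signed permutation. By compactness it suffices to consider $M=D$, and a symmetric matrix in $\mathbb R_G$ is diagonal.
- **(F3)** If $H\rightsquigarrow G$, then $H[S]\rightsquigarrow G[S]$ for every $S$, because uniqueness gives $Q_T(M_S\oplus D_{S^c})=Q_{T[S]}(M_S)\oplus I$. Taking $|S|=2$ shows that nodes adjacent in $H$ are adjacent in $G$, since no rotation diagonalizes a nonsymmetric matrix.

The next two lemmas describe how mixing spreads when one node is added. Each will be used twice.

**Lemma 3 (Adding a node).** *Let $\mathrm{Ch}$ and $\mathrm{Pa}$ be disjoint subsets of $S$. Fix $M\in\mathbb R^{S\times S}$ and $\xi,\eta\in\mathbb R^S$. Suppose that for every $\lambda$ in an open interval there is a vector $z$ with*
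$$\xi+(M-\lambda I)z\in\mathbb R^{\mathrm{Ch}},\qquad \eta+(M^\top-\lambda I)z\in\mathbb R^{\mathrm{Pa}}. \tag{2}$$
*Then $\xi-\eta\in\mathbb R^{\mathrm{Ch}\cup\mathrm{Pa}}$.*

*Proof.* Each coordinate in $S$ gives at least one equation. Choosing one per coordinate yields a square system with matrix $M'-\lambda I$. Its solution $z(\lambda)$ is rational and tends to zero as $\lambda\to\infty$. It satisfies the other equations for infinitely many $\lambda$, hence identically. For $a\notin\mathrm{Ch}\cup\mathrm{Pa}$, subtraction gives $(\xi-\eta)_a+((M-M^\top)z(\lambda))_a=0$. Let $\lambda\to\infty$. ∎

**Lemma 4 (Growing a module).** *Suppose that each set $S\supseteq\{i,j\}$ carries an undirected graph $\Gamma_S$, that $\Gamma_{\{i,j\}}$ is an edge, and that for all $c\notin S$:*

*(a) $\Gamma_S\subseteq\Gamma_{S\cup\{c\}}$;*

*(b) no edge of $\Gamma_S$ joins a neighbor of $c$ in $G$ to a non-neighbor;*

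*(c) if $c$ is isolated in $\Gamma_{S\cup\{c\}}$, no edge of $\Gamma_S$ joins a child of $c$ to a non-child.*

*Then $i$ and $j$ are not adjacent in $G$.*

*Proof.* Otherwise choose $S\supseteq\{i,j\}$ maximal such that $G[S]$ is a tournament and $\Gamma_S$ is connected. By (b), each $c\notin S$ is adjacent to all of $S$ or to none of it. In the first case, maximality and (a) make $c$ isolated in $\Gamma_{S\cup\{c\}}$. By (c), the nodes of $S$ are then all children or all parents of $c$. So $S$ is a tournament module, a contradiction. ∎

**Lemma 5 (No edge can be reversed).** *If $H$ is oriented, $|H|=|G|$ and $H\rightsquigarrow G$, then $H=G$.*

*Proof.* By (F3) and counting, the two graphs have the same adjacent pairs. Suppose they orient $\{i,j\}$ differently. Let $Q_S$ be the function $Q_{T[S]}$ on $\mathbb R_{H[S]}$. Join $a$ and $b$ in $\Gamma_S$ if $(Q_S)_{ab}$ or $(Q_S)_{ba}$ is not identically zero. Then $\Gamma_{\{i,j\}}$ is an edge, and (a) follows from (F3).

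For $c\notin S$, let $x$ and $y$ be supported on the children and the parents, respectively, of $c$ in $H$ that lie in $S$. Consider
$$M(s)=\begin{pmatrix}M_S&sx\\ sy^\top&\lambda\end{pmatrix}. \tag{3}$$
Write $Q_{S\cup\{c\}}(M(s))=(Q_S\oplus1)(I+sZ+O(s^2))$, where $Z$ is skew with last column $(z,0)$. The rotated matrix is supported in $G$. The first-order terms of its last column and row give (2), for the children and parents of $c$ in $G$, with
$$M=Q_S^\top M_SQ_S,\qquad \xi=Q_S^\top x,\qquad \eta=Q_S^\top y.$$
By Lemma 3, $Q_S^\top$ preserves the coordinate subspace of the neighbors of $c$. Being orthogonal, it also preserves the complement. This is (b).

If $c$ is isolated in $\Gamma_{S\cup\{c\}}$, then $z=0$. So $Q_S^\top$ maps the child and parent subspaces for $H$ into those for $G$. Its diagonal entries are nonzero, so the corresponding index sets are nested. They are equal because the neighbors agree. Hence $Q_S^\top$ preserves the child subspace, which is (c). Lemma 4 now contradicts the adjacency of $i$ and $j$. ∎

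By Lemma 5, $G\not\rightsquigarrow G'$ for every relabeling $G'\ne G$. Together with (F1), (F2) and the uniqueness of $Q_T$, this gives:

> **(U)** For almost every $W\in\mathbb R_G$ near $D$, only signed permutations carry $W$ into $\mathbb R_G$.

### 4.2 Identifying the Graph by Parity

Suppose that $G$ is not identifiable, and take $H$, $\Omega$ and $Q$ from Lemma 2. The set $\Omega$ may be far from the diagonal matrices. Counting complex solutions lets us use (U) anyway.

**Lemma 6 (The graph is identified).** *The graph $H$ is a relabeling of $G$.*

*Proof.* A *frame* of a complex matrix $M$ is the unordered set of lines spanned by the columns of some complex $R$ with $R^\top R=I$ and $R^\top MR\in\mathbb C_G$. Let $V$ be the Zariski closure of the image of
$$SO(d,\mathbb C)\times\mathbb C_G\ni(R,W)\longmapsto RWR^\top .$$
The domain is irreducible, and the differential at $(I,D)$ is injective. A generic point of $V$ therefore has a fixed finite number of preimages, in all of which $W$ has support exactly $G$. Each frame accounts for $2^{d-1}|\mathrm{Aut}(G)|$ of them. So the number of frames is a constant $\nu$ on a dense Zariski-open subset of $V$. Let $V^\circ$ be the largest such subset. It is invariant under rotations, and hence contains a generic point of $\mathbb R_G$.

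**The number $\nu$ is odd.** Complex conjugation permutes the frames of a real matrix. A fixed frame consists of real lines, because a line is never orthogonal to its conjugate: $\bar q^\top q>0$ for $q\neq0$. So the number of real frames of a real point of $V^\circ$ has the parity of $\nu$. By (U), some such point has exactly one real frame. Consequently, *every* real point of $V^\circ$ has a real frame.

By Lemma 2, an open subset of $\mathbb R_H$ lies in $V^\circ$. Thus $\mathbb C_H\subseteq V$, and a generic matrix of $\mathbb R_H$ has a real frame. This includes almost all matrices of $\mathbb R_H$ near $D$. By (F1) and (F2), we have $H\rightsquigarrow G$ after relabeling $H$.

**The graph $H$ is oriented.** Suppose $H$ has a 2-cycle on $\{k,l\}$. Let $R_\alpha$ rotate the $(k,l)$-plane by the angle $\alpha$. The path $D_\alpha=R_\alpha DR_\alpha^\top$ stays in $\mathbb R_H$. For $M$ near $D_\alpha$, put
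$$F_\alpha(M)=R_\alpha\,Q_T(R_\alpha^\top MR_\alpha).$$
This is the unique rotation near $R_\alpha$ that carries $M$ into $\mathbb R_T$, so the maps $F_\alpha$ are analytic continuations of one another. For $M\in\mathbb R_H$, the identity $F_\alpha^\top MF_\alpha\in\mathbb R_G$ holds at $\alpha=0$ and therefore persists to $\alpha=\pi/2$. Since $R_{\pi/2}$ is a signed transposition, we obtain $H\rightsquigarrow G'$, where $G'$ is $G$ with $k$ and $l$ exchanged.

Both relations hold at $D$. The map $M\mapsto Q_T(M)^\top MQ_T(M)$ from $\mathbb R_H$ to $\mathbb R_G$ has injective differential at rigid matrices, as computed in Lemma 2, and these are generic in $\mathbb R_H$. Its image thus contains open subsets of $\mathbb R_G$ arbitrarily near $D$. Rotations near $I$ carry their points into $\mathbb R_{G'}$. By (F1), $G\rightsquigarrow G'$, and Lemma 5 gives $G=G'$. But $k$ and $l$ are adjacent in $G$ by (F3), and exchanging them reverses their edge. This is a contradiction.

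So $H$ is oriented, and Lemma 5 gives $H=G$. ∎

### 4.3 From Weak to Arbitrary Interactions

A second real solution could still appear as the interactions grow. This can happen only through a non-rigid matrix, and we now show that such matrices can be avoided. Let $\Delta\subseteq\mathbb R_G$ be the set of non-rigid matrices.

Call two non-adjacent nodes $i,j$ *twins* if they have the same other parents and children. Rotations of the $(i,j)$-plane then preserve the *twin hyperplane* $\{W\in\mathbb R_G:W_{ii}=W_{jj}\}$, so this hyperplane lies in $\Delta$.

**Lemma 7 (Non-rigid matrices).** *Outside the twin hyperplanes, $\Delta$ has codimension at least two in $\mathbb R_G$.*

*Proof.* The set $\Delta$ is the common zero set of the $n\times n$ minors of the linear system $[W,X]\in\mathbb R_G$. It suffices to show that every common irreducible complex factor $h$ of these minors defines a twin hyperplane.

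Let $m_T$ be the determinant of the square subsystem indexed by the entries outside $T$. It is homogeneous and restricts to $\pm\prod_{a<b}(\lambda_a-\lambda_b)$ on diagonal matrices. The restriction of $h$ is therefore a nonconstant divisor of this product. So $h$ vanishes at a real diagonal matrix $D_0$ whose only coincidence is $\lambda_i=\lambda_j$, for some pair $i,j$.

We have $\partial m_T/\partial W_{ii}\ne0$ at $D_0$. Hence $h$ is the only factor of $m_T$ that vanishes there. Near $D_0$, their real zero sets form the same analytic hypersurface $\mathcal Z$, on which $W_{ii}$ is a function of the other entries.

On $\mathcal Z$, the square subsystem has rank $n-1$. Its kernel is spanned by an analytic $X(W)$ with $X_{ij}=1$. All the minors vanish on $\mathcal Z$, so $[W,X(W)]\in\mathbb R_G$.

Let $S\supseteq\{i,j\}$, and consider $W=W_S\oplus D'$ near $D_0$ with $D'$ diagonal. The square subsystem splits into a block for the pairs inside $S$ and an invertible block. So membership in $\mathcal Z$ depends only on $W_S$, and $X(W)=X_S(W_S)\oplus0$. Let $\Gamma_S$ record the entries of $X_S$ that are not identically zero. Then $\Gamma_{\{i,j\}}$ is an edge, and condition (a) of Lemma 4 holds.

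Add a node $c$ as in (3), with $x,y$ supported according to $G$, and adjust $W_{ii}$ to stay on $\mathcal Z$. Let $sz+O(s^2)$ be the new column of $X$. The first-order terms of $[W,X]\in\mathbb R_G$ give (2) with
$$M=W_S,\qquad\xi=-X_Sx,\qquad\eta=-X_Sy.$$
By Lemma 3, $X_S$ preserves the subspace of neighbors of $c$. If $c$ is isolated in $\Gamma_{S\cup\{c\}}$, then $z=0$ and $X_S$ also preserves the subspace of its children. Since $X_S$ is skew, (b) and (c) follow. By Lemma 4, $i$ and $j$ are not adjacent, and by (b) they have the same neighbors.

Suppose some $c$ is a child of one and a parent of the other. List the three nodes along this path. Up to the sign of $X_S$,
$$W_S=\begin{pmatrix}a&0&0\\x&b&0\\0&y&e\end{pmatrix},\qquad X_S=\begin{pmatrix}0&\alpha&1\\-\alpha&0&\beta\\-1&-\beta&0\end{pmatrix}.$$
The entries $(1,3)$, $(1,2)$, $(2,3)$ and $(3,1)$ of $[W_S,X_S]$ vanish. They give in turn
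$$a=e,\qquad (a-b)\alpha=y,\qquad (a-b)\beta=x,\qquad x\beta=y\alpha .$$
Hence $x^2=y^2$, which is impossible because $x$ and $y$ vary freely on $\mathcal Z$.

So $i$ and $j$ are twins. Then $W_{ii}-W_{jj}$ is a factor of $m_T$ that vanishes at $D_0$, and it must be a multiple of $h$. ∎

**End of the proof of Theorem 1.** By Lemma 6 we may assume $H=G$. Let $\mathcal O$ be the set of all rotated copies of matrices in $\Delta$. It is closed and semialgebraic. Lemma 7 gives $\dim\mathcal O\le n+|G|-2$, because each twin hyperplane is preserved by a circle of rotations. The map $(R,W)\mapsto RWR^\top$ is an immersion wherever $W$ is rigid. Therefore $(\mathcal O\cap\mathbb R_G)\setminus\Delta$ has dimension at most $|G|-2$.

Let $\mathcal C\subseteq\mathbb R_G$ consist of the matrices whose diagonal entries have a fixed strict order, chosen so that $\mathcal C$ meets $\Omega$. This set is open and convex, and it misses the twin hyperplanes. So $\mathcal C\cap\mathcal O$ has codimension at least two, and $\mathcal C\setminus\mathcal O$ is connected and dense in $\mathcal C$. Choose a path in it from a point of $\Omega$ to a point near a diagonal matrix $D\in\mathcal C$.

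The germ of $Q$ continues analytically along this path. To see this, suppose it has been continued up to, but not including, a point $W_*$. By compactness its values have a cluster point $Q_*$. The matrix $Q_*^\top W_*Q_*$ lies in $\mathbb R_G$ and is rigid, since $W_*\notin\mathcal O$. Hence $n$ of the equations $Q^\top WQ\in\mathbb R_G$ have an invertible Jacobian in $Q$. They define a unique analytic solution near $(W_*,Q_*)$. This solution agrees with our germ near an earlier point of the path, so it satisfies the remaining equations by analyticity and extends the continuation.

At the end of the path, (U) forces the germ to be a constant signed permutation. The same then holds at the start, contradicting Lemma 2. ∎

## 5. Proof of Theorem 2

If $\rho>1/2$, then with probability tending to one $G$ has more than $\binom d2$ interactions, and Lemma 1 applies. Now fix $\rho<1/2$. With 2-cycles, diagonal matrices are no longer rigid, so we need a different argument. We study the rank-one matrices in (1).

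Let $A$, $B$ and $N$ be the sets of unordered pairs that are, respectively, adjacent, joined by a 2-cycle, and non-adjacent. For a set $\Sigma$ of pairs, let $\mathfrak s_\Sigma$ denote the complex skew-symmetric matrices supported on $\Sigma$. Put $\kappa=\lceil5\log_2d\rceil$. Call a set of pairs *thin* if, for every $t$, it does not contain $\kappa$ disjoint pairs $\{a,c\}$ with $a\le t<c$.

**Lemma 8 (Typical graphs).** *With probability tending to one, the following hold.*

*(i) There are no distinct nodes $a_1,\dots,a_\kappa,c_1,\dots,c_\kappa$ such that, for all $r<s$, either $\{a_r,a_s\}\in B$ or $\{c_r,c_s\}\in B$.*

*(ii) No row of $G$ is contained in another.*

*(iii) A generic $K\in\mathfrak s_A$ has the following property, for every thin $F$ and every set $C$ of at most $4\kappa$ nodes. If $X\in\mathfrak s_{B\cup F}$ and $[K,X]$ vanishes on all pairs of $N$ not contained in $C$, then $X=0$.*

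The proof is in Appendix A. The constant $1/2$ enters (iii) through the inequality $\rho^2<(1-\rho)^2$, which makes the equations outnumber the unknowns. From now on, assume that $G$ satisfies (i)–(iii).

**Lemma 9 (Symmetric rank-one matrices).** *For generic $W\in\mathbb R_G$, if $X$ is skew and $[W,X]-uu^\top\in\mathbb R_G$, then $X=0$.*

*Proof.* The matrices $W\in\mathbb C_G$ that admit a complex solution with $X\ne0$ form a constructible set. If the lemma fails, this set contains a nonempty Zariski-open set. We can then fix the off-diagonal part of $W$ so that $K=W-W^\top$ satisfies (iii) and a solution exists for a generic diagonal $(\lambda_1,\dots,\lambda_d)$.

Take a sequence of such diagonals with $|\lambda_1|\to\infty$ and $|\lambda_{i+1}/\lambda_i|\to\infty$ for all $i$. Rescale the solutions so that $\max|X_{ij}|=1$, and pass to a subsequence with $X\to X^*\ne0$.

We have $[W,X]-[W,X]^\top=[K,X]$. So $[K,X]$, and hence $[K,X^*]$, vanishes on $N$. For $i<j$ with $\{i,j\}\notin B$, at least one of the two entries lies outside $G$. This gives
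$$u_iu_j=(\lambda_i-\lambda_j)X_{ij}+O(1),\qquad\text{so}\qquad |u_iu_j/\lambda_j|\to|X^*_{ij}|. \tag{4}$$

Let $F$ be the support of $X^*$ outside $B$. Consider disjoint pairs $\{a,c\},\{a',c'\}\in F$ with $a,a'\le t<c,c'$. By (4), $|u_au_{a'}u_cu_{c'}|$ is of exact order $|\lambda_c\lambda_{c'}|$. If neither $\{a,a'\}$ nor $\{c,c'\}$ were in $B$, then (4) would also bound it by
$$O\big(|\lambda_{\max(a,a')}\lambda_{\max(c,c')}|\big)=o(|\lambda_c\lambda_{c'}|).$$
So one of these pairs is in $B$, and (i) shows that $F$ is thin. Now (iii) gives $X^*=0$, a contradiction. ∎

**End of the proof of Theorem 2.** Taking $u=0$ shows that a generic $W$ is rigid. Suppose $G$ is not identifiable, and apply Lemma 2. Shrink $\Omega$ so that the conclusion of Lemma 9 holds on it, $K=W-W^\top$ satisfies (iii), and each column $q_k$ of $Q$ has constant support $C_k$.

Since $H$ has self-loops, (1) gives $q_kq_k^\top=E+[W,X_E]$ for some $E\in\mathbb R_G$. By Lemma 9, $q_kq_k^\top\in\mathbb R_G$. So all pairs within $C_k$ lie in $B$, and $|C_k|<2\kappa$ by (i). It follows that, for *every* $E$,
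$$X_E=\sum_k(\partial_Eq_k)q_k^\top\in\mathfrak s_B .$$

Now let $H_{kl}=1$, and use (1) to write $q_kq_l^\top=E+[W,X_E]$. Subtracting the transpose shows that $[K,X_E]$ vanishes on the pairs of $N$ not contained in $C_k\cup C_l$. By (iii), $X_E=0$. Hence $q_kq_l^\top\in\mathbb R_G$ whenever $H_{kl}=1$.

We finish as Lachapelle et al. (2026) do under sufficient influence. Fix $W$, and order the columns of $Q$ so that its diagonal has no zeros, relabeling $H$ accordingly. Then $H\subseteq G$, so $H=G$. If $Q_{ik}\ne0$ and $G_{kl}=1$, then $(q_kq_l^\top)_{il}\ne0$, so $G_{il}=1$. By (ii), $Q_{ik}\ne0$ thus forces $i=k$. So $Q$ is a signed permutation, a contradiction. ∎

## 6. Related Work

**Mechanism sparsity and variability.** The closest results are Theorems 3 and 5 of Lachapelle et al. (2026), whose influence assumptions fail for linear Gaussian dynamics. So do the higher-order variability conditions of Yao et al. (2022) and Li et al. (2025). Baumgartner et al. (2026) apply mechanism sparsity to the varying parameters of a dynamical system. Our results concern one fixed system, without auxiliary variables.

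**The rotation in Gaussian latent models.** Diagonal dynamics with distinct autocorrelations are classically identifiable (Tong et al., 1990), which corresponds to $G=I$ in Theorem 1. Klindt et al. (2026) recover Gaussian latents from nonlinear observations up to a rotation. Other works remove the remaining ambiguity through interventions (Tolle et al., 2026) or shifts in the noise (Wang et al., 2026). Elvira (2026) discusses selecting a sparse matrix in a similarity class, and notes that it can be unique at most up to permutation and scaling. We establish when this uniqueness holds under independent innovations.

**Sparse matrices under rotations.** Ghassami et al. (2020) and Ng et al. (2023) study static Gaussian models, where the indeterminacy is the one-sided action $M\mapsto MQ$. The guarantee of Ng et al. requires both the true and the learned matrix to be permutable to triangular form. An and Đoković (2010) ask which zero patterns every matrix can attain under unitary similarity, an existence question complementary to ours. Modules go back to Gallai (1967).

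**Global rigidity.** Lemma 2 adapts an idea of Connelly (2005): generic equivalent configurations share a tangent space. Counting modulo two and avoiding singular sets of codimension two are central to Gortler et al. (2010), and Gortler et al. (2019) treat frameworks whose graph is unknown. These works concern distances between points. We borrow these ideas but use none of their theorems.

## 7. Conclusion

Mechanism sparsity can identify latent variables when the mechanisms do not vary at all. Among graphs with self-loops and no 2-cycles, tournament modules are the only generic obstruction. In random graphs, the principle works up to the density at which the Schur decomposition defeats it.

Our results concern exact population fits, with Gaussian ground-truth noise and unpenalized self-loops. They leave open an exact criterion for graphs with 2-cycles, the critical density $\rho=1/2$, and an efficient algorithm for finding the sparsest rotation.

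## Appendix A. Proof of Lemma 8

Since $2\rho^2<1/2$, the expected number of configurations in (i) is at most $d^{2\kappa}2^{-\binom\kappa2}$, which tends to zero. Property (ii) fails with probability at most $d^2(1-\rho(1-\rho))^{d-2}$. It remains to prove (iii).

Say that a set $U$ *matches into* $R$ if its nodes can be assigned distinct neighbors in $R\setminus U$. In that case, the submatrix $K_{R,U}$ of a generic $K\in\mathfrak s_A$ has full column rank, as one sees by supporting $K$ on the matching.

### A.1 Reduction to Matchings

There are finitely many pairs $(F,C)$, so we may treat each separately. Suppose there are two total orders $\lhd$ and $\prec$ on the nodes such that, for every $j$,
$$U_j=\{k\prec j:\{j,k\}\in B\cup F\}\quad\text{matches into}\quad R_j=\{i\lhd j:\{i,j\}\in N,\ i\notin C\}. \tag{5}$$

For generic $K$, the map $X\mapsto((KX)_{ij})_{j,\,i\in R_j}$ is then injective on $\mathfrak s_{B\cup F}$. Indeed, if $j$ is the $\prec$-last index of a nonzero column of $X$, that column is supported on $U_j$, and $K_{R_j,U_j}$ does not annihilate it.

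Let $\Lambda$ be diagonal with entries $\Lambda_i=\tau^{r(i)}$, where $r(i)$ is the position of $i$ in $\lhd$. For $i\lhd j$,
$$\frac{\Lambda_j}{\Lambda_i}\,[\Lambda K\Lambda,\ \Lambda^{-1}X\Lambda^{-1}]_{ij}=(KX)_{ij}-\Big(\frac{\Lambda_j}{\Lambda_i}\Big)^2(XK)_{ij}.$$
As $\tau\to0$, this tends to the injective map above. So $\Lambda K\Lambda$ has the property in (iii) for small $\tau>0$, and hence so does a generic element of $\mathfrak s_A$. It suffices to construct the two orders.

### A.2 Matchings in Layers

Fix a node $j$, a set $L\not\ni j$ of $s$ nodes, and a set $U'\not\ni j$ of at most two nodes. Let $U$ consist of $U'$ and the $B$-neighbors of $j$ in $L$. We claim that $U$ matches into the non-neighbors of $j$ in $L$ with probability $1-O(e^{-cs})$, where $c>0$ depends only on $\rho$.

Expose the pairs containing $j$. Since $(1-\rho)^2>\max(\rho^2,1/4)$, Chernoff bounds leave $r\ge\max(|U|,s/5)$ targets outside $U$, except with exponentially small probability. The pairs between $U$ and the targets are unexposed, and each is adjacent with probability at least $\rho$. By Hall's theorem, the probability that no matching exists is at most
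$$\sum_{k=1}^r\binom rk\binom r{k-1}(1-\rho)^{k(r-k+1)}\le2\sum_{k\ge1}\big(r^2(1-\rho)^{r/2}\big)^k .$$
This proves the claim.

Put $m=\lceil\log^2d\rceil$ and $\ell=\lfloor d/m\rfloor$. Divide the first $m\ell$ nodes into $m$ consecutive *intervals* of length $\ell$. Also divide them into $\ell$ *layers*, by residue modulo $\ell$, so that each layer has one node in each interval. Call a layer *good* if, for each of its nodes, the smaller $B$-neighbors in the layer match into the smaller non-neighbors in the layer. With probability tending to one:

- **(M1)** The matching in the claim exists for every layer $L$, every $j\notin L$ and every $U'$.
- **(M2)** At least a fixed positive fraction of the layers are good.

Property (M1) is a union bound over $O(d^4)$ choices. For (M2), condition on the first $s_0$ nodes of a layer inducing a tournament. This event has constant positive probability, and the claim remains valid for later nodes, since the conditioning only adds adjacencies. For a large constant $s_0$, their failure probabilities sum to less than $1/2$. So each layer is good with probability bounded below, independently of the others.

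### A.3 Constructing the Orders

Assume (M1) and (M2), and let $F$ and $C$ be given. Take a maximal matching of $F$ across each boundary between intervals. By thinness, their endpoints form a set of at most $2\kappa m$ nodes that meets every pair of $F$ between different intervals. Let $Z$ consist of all layers that meet this set or $C$, together with the leftover nodes. Then $C\subseteq Z$ and $|Z|=O(\log^5d)$. A node outside $Z$ has no $F$-neighbor in its own layer, and at most one in each other layer outside $Z$.

To define $\lhd$, list the layers outside $Z$ one after another, each in increasing order. Start with $m$ good layers, and put $Z$ last. To define $\prec$, use the same order but move $Z$ to just after the first $m+|Z|$ layers. We verify (5).

Let $j\notin Z$. By (M1), each earlier layer provides a matching for its own part of $U_j$ and for one further node of our choice. If $j$ is in one of the first $m$ layers, the rest of $U_j$ matches within its own good layer. Otherwise, the rest of $U_j$ consists of fewer than $m$ nodes of its own layer and, only when at least $m+|Z|$ layers precede it, some nodes of $Z$. There are enough earlier layers to assign one to each of these nodes.

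Let $j\in Z$. Then $U_j$ lies in the union of $Z$ and the first $m+|Z|$ layers, so $|U_j|=O(\log^7d)$. By (M1), we can match its nodes into distinct later layers, all of which precede $j$ in $\lhd$. This proves (5), and hence (iii). ∎
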